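# Maximizing Sum Utility on Multiuser Downlink: Truncated MSE, Uniqueness and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum rate, the sum MSE and the max-min SIR of a multiuser downlink correspond to the geometric mean, the arithmetic mean and the maximum of the users' MSEs. With equal weights, the last two can be optimized efficiently over powers and linear beamformers under a total power constraint. We ask which other objectives share this property, and answer the question for sums of utilities. The users have single antennas, and the numbers of users and transmit antennas are part of the input. Each utility is drawn from a fixed finite set of nondecreasing, right-continuous functions of the SIR that are finite at positive SIR and grow sublinearly. We show that there are two cases. If, up to additive constants, all the utilities are the same negative multiple of an MSE truncated at some SIR cap, then the problem is a semidefinite program. Otherwise, it is NP-hard to approximate the optimal utility per user to within some constant, even on real, square, sparse channels with bounded condition number. The first case occurs exactly when utility minus power has a unique maximizer on every real channel of full column rank. As a consequence, unless P = NP, the power mean of order $\alpha\ge0$ of the MSEs has a polynomial-time approximation scheme only for $\alpha=1$ and $\alpha=\infty$.

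*Index Terms*— Beamforming, Power control, Utility maximization, MMSE, Duality, Computational complexity.

## I. Introduction

We study a base station that uses an antenna array and linear beamforming to serve single-antenna users over a Multiple-Input-Single-Output (MISO) channel. The channel is known and the total transmit power is limited. The designer chooses an objective, which is a function of the Signal-to-Interference Ratios (SIR), and optimizes it jointly over powers and beamformers.

Tan, Chiang and Srikant [1] related three such objectives through the arithmetic-geometric mean inequality: the sum rate, the sum mean squared error (MSE) and the max-min SIR. They also placed all three in a single formulation with a general objective function. With equal weights, the three correspond to the power means of order $0$, $1$ and $\infty$ of the MSE vector. This suggests a question. The orders $1$ and $\infty$ are tractable, so is the order $2$, or $1.01$? More generally, which utilities make the joint optimization tractable?

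Previous work treats objectives one at a time. The max-min SIR problem is solved by uplink-downlink duality or conic programming [1]–[4], and the unweighted sum MSE is convex in the uplink powers [5], [6]. For fixed beamformers, any nondecreasing utility that is concave in the logarithm of the SIR gives a convex problem [1], [7]. On the negative side, the MSE region can be nonconvex with three users [8].

The closest complexity results concern interference channels, where the sum rate, proportional fairness and harmonic mean objectives were shown to be NP-hard in multicarrier and MISO settings [9], [10]. Those reductions choose the direct and cross channels separately. This is impossible in a single cell, where a user's signal and interference pass through the same vector. For the single cell, the survey [11] notes that no convex reformulation of sum rate maximization is known, and recent work treats other utilities by local methods [12]. We know of no earlier classification of utilities for this model.

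We give such a classification for every finite set of utilities satisfying the regularity and growth conditions of Definition 1. The tractable objectives are the sum MSE and its truncations, in which a user gains nothing beyond an SIR cap. The truncations include the feasibility test behind max-min SIR, so the two known tractable problems belong to one family. Every set of utilities outside this family is NP-hard to approximate. The statement is in the spirit of the dichotomy for finite-valued constraint satisfaction [13], where hardness also comes from expressing maximum cut. That theorem concerns finite domains and is not used here.

Our approach puts a price on power. We first show that if the priced problem always has a unique maximizer, then the utilities are truncated MSEs. We then show that a single channel with two maximizers implies NP-hardness, by weakly coupling copies of it along a graph. Producing interactions at second order in a weak coupling is an idea familiar from perturbation gadgets [14]. Here we perturb only the power needed to reach a given SIR, so the utilities need not be smooth or even continuous.

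Section II gives the model, and Section III solves the truncated MSE problem. Section IV characterizes uniqueness, and Section V derives hardness from its failure. Section VI states the dichotomy and applies it to the objectives of [1]. Section VII concludes. Proofs are collected in the Appendix.

Vectors and matrices are written in boldface, and vector inequalities hold entrywise. The symbols $\succeq$ and $\succ$ refer to the semidefinite order, $\otimes$ is the Kronecker product, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $(\cdot)^\top$ for the transpose, $(\cdot)^\dagger$ for the conjugate transpose, and $\mathbf Q=\mathrm{diag}(\mathbf q)$. The bracket $[x\ne x']$ equals $1$ if $x\ne x'$ and $0$ otherwise.

## II. System Model

The base station has $N$ antennas and serves $L$ users. The channel is $\mathbf H=[\mathbf h_1\dots\mathbf h_L]\in\mathbb C^{N\times L}$ with nonzero columns, and the noise powers are normalized to one. With powers $\mathbf p\ge\mathbf 0$ and unit-norm beamformers $\mathbf U=[\mathbf u_1\dots\mathbf u_L]$,

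$$\mathsf{SIR}_l(\mathbf p,\mathbf U)=\frac{p_l|\mathbf h_l^\dagger\mathbf u_l|^2}{\sum_{j\ne l}p_j|\mathbf h_l^\dagger\mathbf u_j|^2+1},\qquad \mathrm{MSE}_l=\frac1{1+\mathsf{SIR}_l}.\tag{1}$$

*Definition 1 (Utility):* A utility is a nondecreasing, right-continuous function $f:[0,\infty)\to[-\infty,\infty)$ that is finite on $(0,\infty)$ and satisfies $f(\gamma)/\gamma\to0$ as $\gamma\to\infty$.

This covers rates, $\alpha$-fair functions of rates, negative error probabilities, sigmoids and step functions. Fix a nonempty finite set $\mathcal F$ of utilities. Weights are modeled by placing several multiples of one function in $\mathcal F$. An instance consists of rational $\mathbf H$ and $\bar P>0$ and a choice of $f_l\in\mathcal F$ for each user. The problem is

$$\begin{array}{ll}\text{maximize}&\sum_{l=1}^L f_l(\mathsf{SIR}_l(\mathbf p,\mathbf U))\\ \text{subject to}&\mathbf 1^\top\mathbf p\le\bar P,\ \ \mathbf p\ge\mathbf 0,\ \ \|\mathbf u_l\|=1\ \ \forall\,l,\\ \text{variables:}&\mathbf p,\ \mathbf U.\end{array}\tag{2}$$

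We denote its optimal value by $\mathrm{OPT}$.

Uplink-downlink duality [2], [4] states that the downlink achieves the same SIR vectors as the reciprocal uplink with linear receivers, unit noise and powers $\mathbf q\ge\mathbf 0$ satisfying $\mathbf 1^\top\mathbf q\le\bar P$. In the uplink, the linear minimum MSE (LMMSE) receivers maximize all the SIRs at once. With these receivers, the quantity $t_l=1-\mathrm{MSE}_l$ equals

$$t_l(\mathbf q)=q_l\mathbf h_l^\dagger\boldsymbol\Sigma(\mathbf q)^{-1}\mathbf h_l,\qquad \boldsymbol\Sigma(\mathbf q)=\mathbf I+\mathbf H\mathbf Q\mathbf H^\dagger.\tag{3}$$

Throughout, we write $\gamma_l=t_l/(1-t_l)$ for the SIR, and we identify a utility $f$ with the function $\phi(t)=f(t/(1-t))$ on $[0,1)$. Thus

$$\mathrm{OPT}=\max\Big\{\sum_l\phi_l(t_l(\mathbf q)):\ \mathbf q\ge\mathbf 0,\ \mathbf 1^\top\mathbf q\le\bar P\Big\}.\tag{4}$$

The maximum is attained because utilities are upper semicontinuous. Summing (3) over the users gives

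$$\sum_l t_l(\mathbf q)=N-\mathrm{tr}\,\boldsymbol\Sigma(\mathbf q)^{-1}.\tag{5}$$

## III. Truncated Sum MSE Minimization

In this section, we describe the tractable utilities.

*Definition 2 (MSE type):* The set $\mathcal F$ is of MSE type if there is a single $b>0$ such that every member has the form

$$\phi(t)=a+b\min\{t,\theta\},\tag{6}$$

where $a\in\mathbb R$ and $\theta\in[0,1]$ may depend on the member.

In terms of the SIR, (6) is a constant minus $b/(1+\min\{\gamma,\bar\gamma\})$, with the cap $\bar\gamma=\theta/(1-\theta)\in[0,\infty]$.

*Theorem 1:* Let $\phi_l(t)=a_l+b\min\{t,\theta_l\}$ for all $l$, where $b>0$ and $\theta_l\in[0,1]$. Then every solution of the semidefinite program

$$\begin{array}{ll}\text{minimize}&\mathrm{tr}\,\boldsymbol\Sigma(\mathbf q)^{-1}\\ \text{subject to}&\theta_l\boldsymbol\Sigma(\mathbf q)\succeq q_l\mathbf h_l\mathbf h_l^\dagger\ \ \forall\,l,\quad\mathbf 1^\top\mathbf q\le\bar P,\quad\mathbf q\ge\mathbf 0,\\ \text{variables:}&\mathbf q\end{array}\tag{7}$$

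solves (4). For rational $\theta_l$, (7) can be solved to within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.

The case $\boldsymbol\theta=\mathbf 1$ is the known convexity of the sum MSE [5], [6], and the matrix inequalities in (7) are those of the dual beamforming problem in [4]. Theorem 1 only combines the two. Our contribution is its converse.

*Remark 1:* The SIR targets $\bar\gamma_l$ are achievable if and only if $\sum_l\min\{t_l,\theta_l\}$ can reach $\sum_l\theta_l$. Hence each feasibility test in a bisection for the max-min weighted SIR is a problem of MSE type.

## IV. Uniqueness Under a Power Price

In this section, we replace the power constraint by a price, and determine when the resulting problem always has a unique solution. All channels in Sections IV and V are real.

### A. The priced problem

Consider $m$ users with linearly independent channels, and let $\mathbf R=(\mathbf H^\top\mathbf H)^{-1}$. Then (3) becomes

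$$t_l=q_lG_{ll},\qquad\mathbf G=(\mathbf R+\mathbf Q)^{-1}.\tag{8}$$

*Lemma 1:* For $\mathbf R\succ\mathbf 0$, (8) defines a bijection from $\mathbf q\in[0,\infty)^m$ to $\mathbf t\in[0,1)^m$. Its inverse $\mathbf q(\mathbf t,\mathbf R)$ is jointly smooth, including where some $t_l=0$, and satisfies $q_l\ge\lambda_{\min}(\mathbf R)\gamma_l$. Let

$$P(\mathbf t,\mathbf R)=\mathbf 1^\top\mathbf q(\mathbf t,\mathbf R),\qquad\mathbf S=\nabla_{\mathbf R}P(\mathbf t,\mathbf R),$$

where $\mathbf S$ is the symmetric matrix with $dP=\mathrm{tr}(\mathbf S\,d\mathbf R)$. Then $P(\mathbf t,\lambda\mathbf R)=\lambda P(\mathbf t,\mathbf R)$ for $\lambda>0$, and

$$q_l=(\mathbf R\mathbf S)_{ll}\quad\forall\,l.\tag{9}$$

If $\mathbf R$ is block diagonal, then so is $\mathbf S$.

A *group* is a matrix $\mathbf R\succ\mathbf 0$ of any size $m$, together with utilities $\phi_1,\dots,\phi_m$ from $\mathcal F$. Its priced problem is to maximize

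$$\mathcal L(\mathbf t,\mathbf R)=\sum_l\phi_l(t_l)-P(\mathbf t,\mathbf R)\tag{10}$$

over $\mathbf t\in[0,1)^m$. A general price $\lambda$ corresponds to the matrix $\lambda\mathbf R$. Let $V$ be the optimal value and $\mathcal D$ the set of maximizers, which we call *states*. For $\mathbf s\in\mathcal D$, we write $\mathbf q(\mathbf s)$, $\mathbf G(\mathbf s)$ and $\mathbf S(\mathbf s)$ for the above quantities at $(\mathbf s,\mathbf R)$.

*Lemma 2:* For every group, $V$ is finite and $\mathcal D$ is nonempty and compact. Moreover, for every $\zeta>0$ there is $\kappa>0$ with the following property. If $\boldsymbol\Delta$ is symmetric, $\|\boldsymbol\Delta\|\le\kappa$ and $\mathcal L(\mathbf t,\mathbf R+\boldsymbol\Delta)>V-\kappa$, then some $\mathbf s\in\mathcal D$ satisfies

$$\|\mathbf q(\mathbf t,\mathbf R+\boldsymbol\Delta)-\mathbf q(\mathbf s)\|\le\zeta,\qquad \mathcal L(\mathbf t,\mathbf R+\boldsymbol\Delta)\le V-\mathrm{tr}(\mathbf S(\mathbf s)\boldsymbol\Delta)+\zeta\|\boldsymbol\Delta\|.\tag{11}$$

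### B. Characterization of uniqueness

We say that $\mathcal F$ has the *uniqueness property* if every group has exactly one state. On a cyclically symmetric channel, a unique state must give all the users the same SIR. This forces Jensen's inequality.

*Lemma 3:* If $\mathcal F$ has the uniqueness property, then every $\phi\in\mathcal F$ is concave on $(0,1)$.

A second restriction is suggested by the following example.

*Example 1:* Let $\phi_l(t)=w_lt$ with $w_1>w_2>0$, and let $\mathbf h_1=(M,1)^\top$ and $\mathbf h_2=(M',0)^\top$ with $M'\gg M\gg1$. A very small budget gives a utility close to $w_1$, and a large budget gives a utility close to $w_1+w_2$. However, (5) implies $t_2\le(1+q_1)(1-t_1)$, so the utility is at most $w_1$ as long as $\bar P\le w_1/w_2-1$. The optimal value is thus nearly flat in $\bar P$ and then rises. At some price, the optimal power must jump.

A higher-dimensional version of this channel compares the slopes of any two utilities at any two points.

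*Lemma 4:* If $\mathcal F$ has the uniqueness property, then the right derivatives $\phi'_+(t)$, over all $\phi\in\mathcal F$ and $t\in(0,1)$, take at most one positive value.

*Theorem 2:* A finite set $\mathcal F$ of utilities has the uniqueness property if and only if it is of MSE type.

## V. From Nonuniqueness to NP-Hardness

In this section, we start from any group with at least two states. We know nothing else about $\mathcal D$, which may be a continuum. We first extract a binary variable from it, and then make neighboring variables prefer to disagree.

### A. Isolating and coupling two states

*Lemma 5:* If a group has at least two states, then it has distinct states $\mathbf s_0,\mathbf s_1$ with the following property. Let $\eta>0$, and let $g:\mathcal D\to[0,\infty)$ be continuous with $g(\mathbf s_0)=g(\mathbf s_1)=0$. Then there is a function

$$\psi(\mathbf s)=a_0+\mathbf a^\top\mathbf q(\mathbf s)-\mathrm{tr}(\mathbf Z\mathbf G(\mathbf s)),\qquad\mathbf Z\succeq\mathbf 0,\tag{12}$$

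such that $\psi\ge g$ on $\mathcal D$ and $\psi(\mathbf s_0),\psi(\mathbf s_1)\le\eta$.

Penalties of the form (12) can be produced by perturbing the channel and adding users. This leads to the next result.

*Lemma 6:* Suppose that $\mathcal F$ lacks the uniqueness property, and let $\eta>0$. Then there are a group, two of its states $\mathbf s_0\ne\mathbf s_1$, a labeling $x:\mathcal D\to\{0,1\}$ with $x(\mathbf s_i)=i$, symmetric matrices $\mathbf E,\mathbf Y$ and a constant $c$ such that

$$J(\mathbf s,\mathbf s')=\mathrm{tr}\big((\mathbf E\mathbf G(\mathbf s)\mathbf E-\mathbf Y)\mathbf S(\mathbf s')\big)+\mathrm{tr}\big((\mathbf E\mathbf G(\mathbf s')\mathbf E-\mathbf Y)\mathbf S(\mathbf s)\big)-c\tag{13}$$

satisfies

$$\begin{aligned}J(\mathbf s,\mathbf s')&\le[x(\mathbf s)\ne x(\mathbf s')]&&\text{for all }\mathbf s,\mathbf s'\in\mathcal D,\\ J(\mathbf s_i,\mathbf s_j)&\ge[i\ne j]-\eta&&\text{for }i,j\in\{0,1\}.\end{aligned}\tag{14}$$

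### B. The reduction

When two copies of the group are coupled with strength $\epsilon$, the total power falls by $\epsilon^2(J+c)$ to leading order. By (14), a network of copies saves power according to the size of a cut.

*Theorem 3:* Suppose that $\mathcal F$ lacks the uniqueness property. Then there are an integer $m$, utilities $f_1,\dots,f_m\in\mathcal F$, rational $m\times m$ matrices $\mathbf H_0,\mathbf H_1$, a rational $\bar p>0$, and constants $v$ and $\delta>0$ such that the following holds. For a 3-regular graph with $n$ vertices and adjacency matrix $\mathbf A$, consider the instance with $N=L=mn$,

$$\mathbf H=\mathbf I\otimes\mathbf H_0+\mathbf A\otimes\mathbf H_1,\qquad\bar P=\bar p\,n,\tag{15}$$

and the utilities $f_1,\dots,f_m$ at each vertex. On these instances, it is NP-hard to distinguish $\mathrm{OPT}\ge vL$ from $\mathrm{OPT}\le(v-\delta)L$. The condition number of $\mathbf H$ is bounded independently of the graph.

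*Remark 2:* The constants depend only on $\mathcal F$. They come from compactness arguments and are not explicit. The reduction only writes down (15), so the utilities need not be computable.

## VI. The Complexity Dichotomy

### A. Classification of utilities

Theorems 1, 2 and 3 together give our main result.

*Theorem 4:* Let $\mathcal F$ be a finite set of utilities in the sense of Definition 1.

1) If $\mathcal F$ is of MSE type, then (2) reduces to the semidefinite program (7).
2) Otherwise, there are constants $v$ and $\delta>0$ such that it is NP-hard to distinguish $\mathrm{OPT}\ge vL$ from $\mathrm{OPT}\le(v-\delta)L$. This holds even when $N=L$, the ratio $\bar P/L$ is a fixed constant, and $\mathbf H$ is real with bounded condition number, a bounded number of nonzero entries in each row and column, and entries from a fixed finite set.

*Corollary 1:* The second case of Theorem 4 holds for each of the following objectives:

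1) the sum $\sum_lf(\mathsf{SIR}_l)$, for every strictly increasing utility $f$ that is not of the form $a-b/(1+\gamma)$;
2) the weighted sum MSE with weights from any fixed set of two distinct positive numbers, however close they are;
3) the number of users that meet a common SIR target, for any fixed positive target.

*Remark 3:* The first item includes $f(\gamma)=\log\gamma$. The weighted proportional SIR algorithm of [1] maximizes a weighted sum of logarithmic SIRs at each step, and this is a convex problem for fixed beamformers. If the beamformers are optimized as well, the step is NP-hard even with equal weights.

### B. Connection between sum rate, sum MSE and max-min SIR

Define the power mean

$$M_\alpha=\Big(\frac1L\sum_l\mathrm{MSE}_l^{\,\alpha}\Big)^{1/\alpha},\tag{16}$$

with the usual limits at $\alpha=0$ and $\alpha=\pm\infty$. Minimizing $M_0$, $M_1$ and $M_\infty$ gives the three problems of [1] with equal weights.

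*Corollary 2:* Fix $\alpha\in[-\infty,\infty]$, and consider minimizing $M_\alpha$ under the constraints of (2).

1) For $\alpha\le-1$, it is optimal to serve only a user with the largest $\|\mathbf h_l\|$.
2) For $\alpha\in\{1,\infty\}$, the problem is solvable to any accuracy in polynomial time.
3) For every other $\alpha$, there is $c_\alpha>1$ such that approximating the minimum within the factor $c_\alpha$ is NP-hard.

The sum MSE is thus an isolated tractable point, and every order strictly between it and max-min SIR is hard. The case $\alpha=-1$ corresponds to $f(\gamma)=\gamma$, and shows that the growth condition in Definition 1 cannot be dropped from Theorem 4 unless P = NP.

## VII. Conclusion

We classified joint power and beamformer optimization on the MISO downlink for finite sets of utilities satisfying Definition 1. Truncated MSEs with a common weight give a semidefinite program. Any other set has two maximizers on some channel at some power price, and this alone makes approximation NP-hard. These are worst-case results in which the number of antennas grows with the number of users. They leave open the complexity for a fixed number of antennas and for random channels, as well as the best approximation guarantee for a given utility.

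## VIII. Appendix

### A. Proof of Theorem 1

*Proof:* The uplink SIR of user $l$ is $q_l/I_l(\mathbf q)$, where

$$I_l(\mathbf q)=\Big(\mathbf h_l^\dagger\big(\mathbf I+\textstyle\sum_{j\ne l}q_j\mathbf h_j\mathbf h_j^\dagger\big)^{-1}\mathbf h_l\Big)^{-1}$$

is continuous and nondecreasing. Given $\mathbf q$, let $t_l'=\min\{t_l(\mathbf q),\theta_l\}$, with corresponding SIR $\gamma_l'$. The iteration $q_l\leftarrow\gamma'_lI_l(\mathbf q)$, started at $\mathbf q$, decreases to some $\mathbf q'\le\mathbf q$ with $\mathbf t(\mathbf q')=\mathbf t'$. The utility is unchanged, so we may impose $\mathbf t(\mathbf q)\le\boldsymbol\theta$ in (4).

By (3), the condition $t_l(\mathbf q)\le\theta_l$ is the matrix inequality in (7). Under these conditions, (5) shows that the utility is a constant minus $b\,\mathrm{tr}\,\boldsymbol\Sigma(\mathbf q)^{-1}$. The trace of the inverse has the usual Schur complement representation, so (7) is a semidefinite program.

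For the running time, remove the users with $\theta_l=0$. The feasible set lies in $[0,\bar P]^L$ and contains the box $0\le q_l\le\min\{\theta_l/\|\mathbf h_l\|^2,\bar P/L\}$. The objective is convex, and its $l$th partial derivative is at most $\|\mathbf h_l\|^2$ in magnitude. The ellipsoid method [15] therefore gives the stated bound. ■

### B. Proof of Lemma 1

*Proof:* We have $1/G_{ll}=q_l+I_l(\mathbf q)$, where

$$I_l(\mathbf q)=\min_{\mathbf x:\,x_l=1}\Big\{\mathbf x^\top\mathbf R\mathbf x+\sum_{j\ne l}q_jx_j^2\Big\}\in[\lambda_{\min}(\mathbf R),R_{ll}].$$

Thus (8) is equivalent to $q_l=\gamma_lI_l(\mathbf q)$ for all $l$, which gives the lower bound on $q_l$.

We follow the standard interference function argument [16]. Iterating this equation from $\mathbf 0$ gives a bounded nondecreasing sequence, whose limit is a solution. Suppose that $\mathbf q\ne\mathbf q'$ are two solutions. They have the same support, and we may assume that the maximum $a$ of $q_l/q_l'$ on this support exceeds one. At a maximizing index, $q_l\le\gamma_lI_l(a\mathbf q')<a\gamma_lI_l(\mathbf q')=aq_l'$, a contradiction.

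The Jacobian of (8) has entries $\partial t_l/\partial q_j=\delta_{lj}G_{jj}-q_lG_{lj}^2$. Its off-diagonal entries are nonpositive, and its $j$th column sums to $(\mathbf G-\mathbf G\mathbf Q\mathbf G)_{jj}=(\mathbf G\mathbf R\mathbf G)_{jj}>0$. It is therefore strictly diagonally dominant and invertible. The implicit function theorem gives a smooth local solution around each $(\mathbf t,\mathbf R)$. For $\mathbf t\ge\mathbf 0$, this solution has $q_l=t_l/G_{ll}\ge0$, so it agrees with $\mathbf q(\mathbf t,\mathbf R)$.

For a nonsingular diagonal matrix $\mathbf D=\mathrm{diag}(\mathbf d)$, (8) is invariant under $(\mathbf R,\mathbf Q)\mapsto(\mathbf D\mathbf R\mathbf D,\mathbf D\mathbf Q\mathbf D)$. Hence

$$P(\mathbf t,\mathbf D\mathbf R\mathbf D)=\sum_ld_l^2\,q_l(\mathbf t,\mathbf R).$$

Taking $\mathbf D=\sqrt\lambda\,\mathbf I$ gives homogeneity, and differentiating in $d_l$ at $\mathbf D=\mathbf I$ gives (9). Taking $\mathbf D=\mathrm{diag}(\mathbf I,-\mathbf I)$ shows that $P$ is even in the off-diagonal block of $\mathbf R$. Its gradient in that block therefore vanishes when the block is zero. ■

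### C. Proof of Lemma 2

*Proof:* By Lemma 1 and sublinear growth, there are $C,C'>0$ such that $\mathcal L(\mathbf t,\mathbf R')\le C-C'\sum_l\gamma_l$ for all $\mathbf R'$ near $\mathbf R$. The superlevel sets at any given level thus lie in a common compact cube in $[0,1)^m$. Since $\mathcal L$ is upper semicontinuous, and finite for $\mathbf t>\mathbf 0$, the first claim follows.

Suppose that the second claim fails for some $\zeta$. Then there are $\boldsymbol\Delta_k\to\mathbf 0$ and $\mathbf t_k$ with $\mathcal L(\mathbf t_k,\mathbf R+\boldsymbol\Delta_k)>V-1/k$ for which no state satisfies (11). Along a subsequence, $\mathbf t_k\to\mathbf s$, and upper semicontinuity gives $\mathbf s\in\mathcal D$. By smoothness, $\mathbf q(\mathbf t_k,\mathbf R+\boldsymbol\Delta_k)\to\mathbf q(\mathbf s)$ and

$$\begin{aligned}\mathcal L(\mathbf t_k,\mathbf R+\boldsymbol\Delta_k)&=\mathcal L(\mathbf t_k,\mathbf R)-\big(P(\mathbf t_k,\mathbf R+\boldsymbol\Delta_k)-P(\mathbf t_k,\mathbf R)\big)\\&\le V-\mathrm{tr}(\mathbf S(\mathbf s)\boldsymbol\Delta_k)+o(\|\boldsymbol\Delta_k\|).\end{aligned}$$

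So $\mathbf s$ satisfies (11) for large $k$, a contradiction. ■

### D. Proof of Lemma 3

We need a known feasibility result, and include its short proof.

*Lemma 7 (cf. [17]):* Let $\mathbf h_1,\dots,\mathbf h_k\in\mathbb R^r$, $k\ge r$, be such that any $r$ of them are linearly independent. Then every $\mathbf t\in(0,1)^k$ with $\sum_lt_l<r$ equals $\mathbf t(\mathbf q)$ for some $\mathbf q>\mathbf 0$.

*Proof:* Put $q_l=e^{y_l}$. By the Cauchy-Binet formula, $\det\boldsymbol\Sigma(\mathbf q)$ is a combination, with positive coefficients, of $\exp(\sum_{l\in T}y_l)$ over all sets $T$ of size at most $r$. The point $\mathbf t$ is interior to the convex hull of the indicator vectors of these sets. Hence $\log\det\boldsymbol\Sigma(\mathbf q)-\mathbf t^\top\mathbf y$ tends to infinity with $\|\mathbf y\|$. Its gradient $\mathbf t(\mathbf q)-\mathbf t$ vanishes at a minimizer. ■

We also need to pass from an arbitrary real channel $\mathbf H$ to a group. For $\omega\ge0$, let $\mathbf H_\omega$ be $\mathbf H$ with the rows of $\sqrt\omega\,\mathbf I$ appended. On $\mathbf H_\omega$, the vector $\mathbf t(\mathbf q)$ is continuous in $(\mathbf q,\omega)$. It is at least its value on $\mathbf H$, since a receiver may ignore the added antennas. For $\omega>0$, put $\mathbf R_\omega=(\mathbf H^\top\mathbf H+\omega\mathbf I)^{-1}$. The priced problem of $\lambda\mathbf R_\omega$ is to maximize the utility minus $\lambda\mathbf 1^\top\mathbf q$ on $\mathbf H_\omega$.

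*Proof of Lemma 3:* Fix $\phi\in\mathcal F$ and $t',t''\in(0,1)$. Choose an even $k$ and an odd $r=2d+1$ with $(t'+t'')/2<r/k<1$. Give $k$ users the utility $\phi$ and the channels

$$\mathbf h_l=(1,\cos\vartheta_l,\sin\vartheta_l,\dots,\cos d\vartheta_l,\sin d\vartheta_l)^\top,\qquad\vartheta_l=2\pi l/k.$$

Any $r$ of these vectors are independent, because a nonzero trigonometric polynomial of degree at most $d$ has at most $2d$ zeros in a period. By Lemma 7, some $\mathbf q^*$ gives $t'$ to half of the users and $t''$ to the others.

Fix $\lambda>0$ and let $0<\omega\le1$. The matrix $\lambda\mathbf R_\omega$ is circulant, so its unique state is invariant under cyclic shifts and has the form $\tau_\omega\mathbf 1$. Let $\mathbf q_\omega$ be the corresponding powers on $\mathbf H_\omega$. Optimality gives

$$k\phi(\tau_\omega)-\lambda\mathbf 1^\top\mathbf q_\omega\ge\tfrac k2\big(\phi(t')+\phi(t'')\big)-\lambda\mathbf 1^\top\mathbf q^*.\tag{17}$$

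Since $\gamma_l\le(\|\mathbf h_l\|^2+1)q_l$, sublinear growth and (17) keep $\mathbf q_\omega$ bounded as $\omega\to0$. Along a convergent subsequence, (5) applied to $\mathbf H$ shows that $k\tau_\omega$ has a limit below $r$. Thus $\tau_\omega<r/k$ for some $\omega$, and (17) yields

$$\phi(r/k)\ge\tfrac12\big(\phi(t')+\phi(t'')\big)-\lambda\mathbf 1^\top\mathbf q^*/k.$$

Let $\lambda\to0$, and then let $r/k$ decrease to $(t'+t'')/2$. By right-continuity, $\phi$ is midpoint concave. A monotone midpoint concave function is concave. ■

### E. Proof of Lemma 4

*Proof:* By Lemma 3, each $\phi'_+$ is nonincreasing and right-continuous. Suppose that two different positive values occur. Then we can choose $\phi,\tilde\phi\in\mathcal F$, possibly equal, and integers $j\ge2$, $r\ge1$ and $k>r+1$ such that

$$\beta:=\phi'_+(1/j)>\tilde\beta:=\tilde\phi'_+(r/k)>0.$$

Take $\mathbf a_0,\dots,\mathbf a_k\in\mathbb R^{r+1}$ with any $r+1$ of them independent. Consider $r+2$ antennas and two classes of users:

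- $j$ users with the utility $\phi$ and the common channel $\mathbf h=(M\mathbf a_0^\top,1)^\top$;
- $k$ users with the utility $\tilde\phi$ and the channels $(M'\mathbf a_l^\top,0)^\top$, $l=1,\dots,k$.

Let $u(\bar P)$ be the optimal value at budget $\bar P$, and put

$$u_0=j\phi(1/j)+k\tilde\phi(r/k),\qquad P_2=\beta/\tilde\beta-1,\qquad P_1=P_2/2.$$

*Upper bound at $P_2$.* Let $y$ be the total power of the first class. Let $T$ and $\tilde T$ be the sums of $t_l$ over the first and second classes. The matrix $\boldsymbol\Sigma_0=\boldsymbol\Sigma-y\mathbf h\mathbf h^\top$ has the same last row and column as the identity. With $\Gamma=y\mathbf h^\top\boldsymbol\Sigma_0^{-1}\mathbf h$, the Sherman-Morrison formula gives

$$T=\frac\Gamma{1+\Gamma},\qquad(\boldsymbol\Sigma^{-1})_{r+2,r+2}=1-\frac y{1+\Gamma}=1-y(1-T).$$

Hence (5) implies $\tilde T\le r+(1+y)(1-T)$. By concavity, the utility is at most

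$$u_0+\beta(T-1)+\tilde\beta(\tilde T-r)\le u_0+(1-T)\big(\tilde\beta(1+y)-\beta\big).$$

Therefore $u(P_2)\le u_0$ for all $M$ and $M'$.

*Lower bound at $P_1$.* Use only the first $r+1$ antennas, and divide $y$ equally within the first class. By Lemma 7, finite powers achieve any $T\in(0,1)$ together with $t_l=r/k$ in the second class. These powers scale as $1/M^2$ and $1/M'^2$. So for every $\eta>0$, we have $u(P_1)\ge u_0-\eta$ once $M$ and $M'$ are large.

*Lower bound at a larger budget.* Fix $\tau\in(r/k,(r+1)/k)$. Since $\tilde\beta>0$, we have $\tilde\phi(\tau)>\tilde\phi(r/k)$. Choose $y>P_2$ so large that

$$u_1:=j\phi\Big(\frac y{j(1+y)}\Big)+k\tilde\phi(\tau)>u_0,$$

and let $P_3=y+1$. With power $y/j$ each, the users of the first class achieve $y/(j(1+y))$ from the last antenna alone. The second class uses the other antennas and treats the first class as noise. After whitening, Lemma 7 shows that it achieves $t_l=\tau$ with finite total power. This power is at most one when $M'$ is large enough for the given $M$. Then $u(P_3)\ge u_1$.

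*Contradiction.* The numbers $u_0,u_1,P_1,P_2,P_3$ do not depend on $M$ or $M'$. Choose $\eta>0$ so small that the chord from $(P_1,u_0-\eta)$ to $(P_3,u_1)$ exceeds $u_0+\eta$ at $P_2$. Then choose $M$ and $M'$ as above. On $\mathbf H_\omega$, the optimal value $u_\omega$ obeys the same lower bounds. Upper semicontinuity and compactness give $u_\omega(P_2)\le u_0+\eta$ for small $\omega>0$. Fix such an $\omega$.

Let $p(\lambda)$ be the total power on $\mathbf H_\omega$ of the unique maximizer at price $\lambda$. By Lemma 2 and uniqueness, $p(\lambda)$ is continuous. It satisfies

$$u_\omega(p(\lambda))-\lambda p(\lambda)\ge u_\omega(P_i)-\lambda P_i,\qquad i=1,3.\tag{18}$$

For small $\lambda$, the case $i=3$ forces $p(\lambda)>P_2$. Sublinear growth gives $u_\omega(p)\le C+p$ for a constant $C$, so the case $i=1$ forces $\limsup_{\lambda\to\infty}p(\lambda)\le P_1$. Hence $p(\lambda)=P_2$ for some $\lambda$. Then (18) places $u_\omega(P_2)$ on or above the chord, a contradiction. ■

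### F. Proof of Theorem 2

*Proof:* Assume the uniqueness property. By Lemmas 3 and 4, there is $b>0$ such that every $\phi'_+$ is nonincreasing with values in $\{b,0\}$. Integration gives (6) on $(0,1)$, and right-continuity extends it to $t=0$.

Conversely, let $\mathcal F$ be of MSE type. Every state satisfies $\mathbf t\le\boldsymbol\theta$, since otherwise the truncation in Appendix A keeps the utility and strictly lowers the total power. The set $\{\mathbf q\ge\mathbf 0:\mathbf t(\mathbf q)\le\boldsymbol\theta\}$ is convex. On it, (10) equals a constant minus $b\,\mathrm{tr}(\mathbf R(\mathbf R+\mathbf Q)^{-1})+\mathbf 1^\top\mathbf q$. The subtracted function is strictly convex in $\mathbf q$, so the state is unique. ■

### G. Proof of Lemma 5

*Proof:* The map $\mathbf z(\mathbf s)=(\mathbf q(\mathbf s),\mathbf G(\mathbf s))$ is continuous and injective. Let $\mathcal C$ be the convex hull of $\mathbf z(\mathcal D)$, which is compact. We regard functions of the form (12) as affine functions on $\mathcal C$.

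*Step 1: a face with at least two points.* The function $w(\mathbf q)=\mathrm{tr}(\mathbf R+\mathbf Q)^{-1}$ is strictly convex. Let $\hat w$ be the concave envelope of its restriction to $\mathbf q(\mathcal D)$, and let $\bar{\mathbf q}$ lie in the relative interior of the convex hull of $\mathbf q(\mathcal D)$. Since $\bar{\mathbf q}$ is a proper convex combination of distinct points of $\mathbf q(\mathcal D)$, we have $\hat w(\bar{\mathbf q})>w(\bar{\mathbf q})$. A convex combination attaining $\hat w(\bar{\mathbf q})$ therefore uses at least two points. An affine function supporting $\hat w$ from above at $\bar{\mathbf q}$ agrees with $w$ at all of them. We obtain a function

$$\psi_1(\mathbf s)=a_0+\mathbf a^\top\mathbf q(\mathbf s)-\mathrm{tr}\,\mathbf G(\mathbf s)\ge0$$

with at least two zeros on $\mathcal D$. Its zero set in $\mathcal C$ is a face of positive dimension.

*Step 2: an edge.* Among the faces of this face, let $\mathcal E$ have the smallest positive dimension. Each relative boundary point of $\mathcal E$ lies in a proper face of $\mathcal E$, which must be a single point. It is therefore an extreme point of $\mathcal C$, and so it belongs to $\mathbf z(\mathcal D)$.

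Take two such points $\mathbf z(\mathbf s_0)\ne\mathbf z(\mathbf s_1)$. Let the subscript $10$ denote the value at $\mathbf s_1$ minus the value at $\mathbf s_0$. The resolvent identity gives

$$\mathrm{tr}(\mathbf Q_{10}\mathbf G_{10})=-\mathrm{tr}\big(\mathbf Q_{10}\mathbf G(\mathbf s_1)\mathbf Q_{10}\mathbf G(\mathbf s_0)\big)<0.$$

So there is an index $l$ for which both $q_l$ and $G_{ll}$ differ between the two states. The polynomial

$$\chi(\mathbf q,\mathbf G)=q_lG_{ll}+(\mathbf R\mathbf G)_{ll}-1$$

vanishes on $\mathbf z(\mathcal D)$ by (8). On the line through $\mathbf z(\mathbf s_0)$ and $\mathbf z(\mathbf s_1)$ it has degree exactly two, so it vanishes there only at these two points.

Suppose that $\dim\mathcal E\ge2$. Then every relative interior point of $\mathcal E$ lies on a chord of $\mathcal E$ along which $q_l$ is constant. On this chord, $\chi$ is affine and vanishes at both ends. Hence $\chi=0$ on $\mathcal E$, a contradiction. So $\mathcal E$ is the segment joining $\mathbf z(\mathbf s_0)$ and $\mathbf z(\mathbf s_1)$, and it contains no other point of $\mathbf z(\mathcal D)$.

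*Step 3: separation.* Let $\bar{\mathbf z}$ be the midpoint of $\mathcal E$. Since $\mathcal E$ is a face, a convex combination of points of $\mathbf z(\mathcal D)$ that equals $\bar{\mathbf z}$ uses only $\mathbf s_0$ and $\mathbf s_1$. Consequently, the closed convex set

$$\mathrm{conv}\{(\mathbf z(\mathbf s),g(\mathbf s)):\mathbf s\in\mathcal D\}+\big(\{\mathbf 0\}\times(-\infty,0]\big)$$

contains $(\bar{\mathbf z},0)$ but not $(\bar{\mathbf z},\eta/2)$. A hyperplane strictly separating the latter point from the set cannot be vertical. It gives an affine function $\psi_2$ of $\mathbf z$ with $\psi_2\ge g$ on $\mathcal D$ and $\psi_2(\mathbf s_0)+\psi_2(\mathbf s_1)<\eta$. Both terms are nonnegative, so each is below $\eta$.

Finally, take $\psi=\psi_2+C\psi_1$ with $C>0$ so large that $\mathbf Z\succeq\mathbf 0$. This preserves $\psi\ge g$ and does not change the values at $\mathbf s_0$ and $\mathbf s_1$. ■

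### H. Proof of Lemma 6

*Proof:* Take a group $\mathbf R$ of size $m$ with at least two states, and take $\mathbf s_0,\mathbf s_1$ from Lemma 5. Order them so that $\mathbf 1^\top\mathbf q_{10}\ge0$.

*Step 1: the sign of the coupling.* The nonzero vector $\mathbf q_{10}$ has a positive entry. Since inversion reverses the semidefinite order, $\mathbf G_{10}$ is not positive semidefinite. By (9), $\mathbf S_{10}\ne\mathbf 0$ and $\mathrm{tr}(\mathbf R\mathbf S_{10})\ge0$, so $\mathbf S_{10}$ is not negative semidefinite. Choose $\mathbf W\succ\mathbf 0$ with $\mathrm{tr}(\mathbf W\mathbf S_{10})>0$.

By diagonalizing $\mathbf W^{1/2}\mathbf G_{10}\mathbf W^{1/2}$, write $\mathbf W=\sum_i\mathbf v_i\mathbf v_i^\top$ for a basis with $\mathbf v_i^\top\mathbf G_{10}\mathbf v_j=0$ whenever $i\ne j$. Put $\mu_i=\mathbf v_i^\top\mathbf G_{10}\mathbf v_i$ and $\nu_i=\mathbf v_i^\top\mathbf S_{10}\mathbf v_i$. There are indices $i$ and $j$ with $\mu_i<0$ and $\nu_j>0$. We choose a symmetric $\mathbf E_0$ with $\mathrm{tr}(\mathbf E_0\mathbf G_{10}\mathbf E_0\mathbf S_{10})<0$ as follows.

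- If $\nu_i>0$, take $\mathbf E_0=\mathbf v_i\mathbf v_i^\top$. The trace is $\mu_i\nu_i$.
- If $\mu_j<0$, take $\mathbf E_0=\mathbf v_j\mathbf v_j^\top$. The trace is $\mu_j\nu_j$.
- Otherwise $i\ne j$, and we take $\mathbf E_0=\mathbf v_i\mathbf v_j^\top+\mathbf v_j\mathbf v_i^\top$. The trace is $\mu_i\nu_j+\mu_j\nu_i<0$.

Scale $\mathbf E_0$ so that the trace equals $-1$, and define

$$J_0(\mathbf s,\mathbf s')=\mathrm{tr}(\mathbf E_0\mathbf G(\mathbf s)\mathbf E_0\mathbf S(\mathbf s'))+\mathrm{tr}(\mathbf E_0\mathbf G(\mathbf s')\mathbf E_0\mathbf S(\mathbf s)).$$

Then $J_0(\mathbf s_0,\mathbf s_0)+J_0(\mathbf s_1,\mathbf s_1)-2J_0(\mathbf s_0,\mathbf s_1)=-2$. Choose an affine function $\xi$ of $\mathbf q(\mathbf s)$ with $\xi(\mathbf s_i)=J_0(\mathbf s_i,\mathbf s_i)/2$ for $i=0,1$. The function

$$J_1(\mathbf s,\mathbf s')=J_0(\mathbf s,\mathbf s')-\xi(\mathbf s)-\xi(\mathbf s')$$

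satisfies $J_1(\mathbf s_i,\mathbf s_j)=[i\ne j]$ for $i,j\in\{0,1\}$.

*Step 2: penalizing the other states.* Let $d(\mathbf s,\mathbf s')=\|\mathbf G(\mathbf s)-\mathbf G(\mathbf s')\|+\|\mathbf S(\mathbf s)-\mathbf S(\mathbf s')\|$. By (9) and compactness, $J_1$ is Lipschitz in each argument for this metric, with some constant $\Lambda$. Let $x(\mathbf s)$ be an index $i$ minimizing $d(\mathbf s,\mathbf s_i)$, and put $g(\mathbf s)=\Lambda\min_id(\mathbf s,\mathbf s_i)$. Then

$$J_1(\mathbf s,\mathbf s')\le[x(\mathbf s)\ne x(\mathbf s')]+g(\mathbf s)+g(\mathbf s').$$

Take $\psi$ from Lemma 5 for this $g$ and the tolerance $\eta/2$. The function $J(\mathbf s,\mathbf s')=J_1(\mathbf s,\mathbf s')-\psi(\mathbf s)-\psi(\mathbf s')$ satisfies (14).

*Step 3: realizing $J$ in the form (13).* Some $f\in\mathcal F$ is nonconstant, since otherwise $\mathbf 0$ would be the only state. A single user with this utility and the scalar matrix $\rho>0$ has the priced problem $\max_\gamma\{f(\gamma)-\rho\gamma\}$. Its value is convex in $\rho$, and the maximizer is unique wherever the value is differentiable. For small $\rho$, zero is not a maximizer. We may therefore fix $\rho$ with a unique maximizer $\gamma_0>0$. For this user, $S=\gamma_0$ and $G=\sigma:=1/(\rho+\rho\gamma_0)$.

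Enlarge the group to $\mathrm{diag}(\mathbf R,\rho\mathbf I_m)$ by adding $m$ such users. The priced problem separates, so the states of the enlarged group correspond one-to-one to those in $\mathcal D$. By Lemma 1, their matrices are $\hat{\mathbf G}=\mathrm{diag}(\mathbf G,\sigma\mathbf I)$ and $\hat{\mathbf S}=\mathrm{diag}(\mathbf S,\gamma_0\mathbf I)$. With $\mathbf Z$ from (12), set

$$\mathbf E=\begin{bmatrix}\mathbf E_0&\mathbf C\\ \mathbf C&\mathbf 0\end{bmatrix},\qquad\mathbf C=(\mathbf Z/\gamma_0)^{1/2}.$$

Then

$$\mathrm{tr}(\mathbf E\hat{\mathbf G}(\mathbf s)\mathbf E\hat{\mathbf S}(\mathbf s'))=\mathrm{tr}(\mathbf E_0\mathbf G(\mathbf s)\mathbf E_0\mathbf S(\mathbf s'))+\mathrm{tr}(\mathbf Z\mathbf G(\mathbf s))+\frac\sigma{\gamma_0}\mathrm{tr}(\mathbf Z\mathbf S(\mathbf s')).$$

Add the same expression with $\mathbf s$ and $\mathbf s'$ exchanged. The sum differs from $J$ only by a constant and by terms linear in $\mathbf q(\mathbf s)+\mathbf q(\mathbf s')$ and $\mathbf S(\mathbf s)+\mathbf S(\mathbf s')$. By (9), these terms can be written as $\mathrm{tr}(\mathbf Y(\hat{\mathbf S}(\mathbf s)+\hat{\mathbf S}(\mathbf s')))$ for a symmetric $\mathbf Y$. This gives (13) for the enlarged group. ■

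### I. Proof of Theorem 3

We use the hardness of maximum cut in the following form.

*Theorem 5 (Berman and Karpinski [18]):* There are constants $0<c_0<c_1\le1$ such that it is NP-hard to distinguish 3-regular graphs having a cut with at least a fraction $c_1$ of the edges from those in which every cut has at most a fraction $c_0$.

*Proof of Theorem 3:* Replace the graph by two disjoint copies of itself. This preserves both cases. In the first case, we may now assume that the two sides of the cut have equal size, by reversing the cut on one copy. Let $n$ and $e=3n/2$ be the numbers of vertices and edges.

Put $\eta=(c_1-c_0)/5$, and take the group $\mathbf R$, of size $m$, and the other objects from Lemma 6. Below, the constants in $O(\cdot)$ depend only on these objects. They do not depend on the graph, the powers, $\epsilon$ or $\zeta$. Matrix errors are measured in spectral norm, and we use $\|\mathbf A\|\le3$.

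*Step 1: the channel.* Let $\mathbf K=\mathbf I\otimes\mathbf R^{-1}$. For a small constant $\epsilon>0$, define

$$\mathbf X=\frac\epsilon2\,\mathbf A\otimes\mathbf E+\epsilon^2\,\mathbf I\otimes\Big(\frac32\mathbf Y-\frac98\mathbf E\mathbf R^{-1}\mathbf E\Big).$$

The matrix $\mathbf K^{1/2}(\mathbf I-\mathbf X\mathbf K)$ has the form (15). Round its two $m\times m$ coefficient matrices to rational ones within $\epsilon^3$, and call the resulting channel $\mathbf H$. A Neumann series gives

$$\tilde{\mathbf R}:=(\mathbf H^\top\mathbf H)^{-1}=\mathbf K^{-1}+2\mathbf X+3\mathbf X\mathbf K\mathbf X+O(\epsilon^3).$$

The diagonal entries of $\mathbf A$ and $\mathbf A^2$ are $0$ and $3$. Writing $\tilde{\mathbf R}_{jj}$ for the diagonal block of vertex $j$, we get

$$\tilde{\mathbf R}=\mathbf I\otimes\mathbf R+\epsilon\,\mathbf A\otimes\mathbf E+O(\epsilon^2),\qquad\tilde{\mathbf R}_{jj}=\mathbf R+3\epsilon^2\mathbf Y+O(\epsilon^3).\tag{19}$$

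In particular, the condition number of $\mathbf H$ is bounded.

*Step 2: the effective group at a vertex.* Take any uplink powers $\mathbf q\ge\mathbf 0$ on $\mathbf H$. Let $\mathbf q^j$ and $\mathbf t^j$ be the parts of $\mathbf q$ and $\mathbf t(\mathbf q)$ at vertex $j$, and let $-j$ denote the other vertices. By the Schur complement formula, the $j$th diagonal block of $(\tilde{\mathbf R}+\mathbf Q)^{-1}$ is $(\mathbf R+\boldsymbol\Delta_j+\mathbf Q^j)^{-1}$, where

$$\mathbf R+\boldsymbol\Delta_j=\tilde{\mathbf R}_{jj}-\tilde{\mathbf R}_{j,-j}\big(\tilde{\mathbf R}_{-j,-j}+\mathbf Q^{-j}\big)^{-1}\tilde{\mathbf R}_{-j,j}.$$

The inverse on the right differs by $O(\epsilon)$ from the block diagonal matrix with blocks $(\mathbf R+\mathbf Q^i)^{-1}$. This estimate is uniform in $\mathbf q$, because for small $\epsilon$ both matrices being inverted are at least $\lambda_{\min}(\mathbf R)\mathbf I/2$. By (19),

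$$\boldsymbol\Delta_j=\epsilon^2\sum_{i\sim j}\big(\mathbf Y-\mathbf E(\mathbf R+\mathbf Q^i)^{-1}\mathbf E\big)+O(\epsilon^3)=O(\epsilon^2),\tag{20}$$

where $i\sim j$ ranges over the neighbors of $j$. By (8) and Lemma 1,

$$\mathbf q^j=\mathbf q(\mathbf t^j,\mathbf R+\boldsymbol\Delta_j).\tag{21}$$

For any assignment of states $\mathbf s^j\in\mathcal D$ to the vertices, put $\hat{\boldsymbol\Delta}_j=\epsilon^2\sum_{i\sim j}(\mathbf Y-\mathbf E\mathbf G(\mathbf s^i)\mathbf E)$. By (13),

$$-\sum_j\mathrm{tr}\big(\mathbf S(\mathbf s^j)\hat{\boldsymbol\Delta}_j\big)=\epsilon^2\sum_{\text{edges }\{i,j\}}\big(J(\mathbf s^i,\mathbf s^j)+c\big).\tag{22}$$

*Step 3: the budget.* Let $p_*=(P(\mathbf s_0,\mathbf R)+P(\mathbf s_1,\mathbf R))/2$, which is positive since $\mathbf s_0\ne\mathbf s_1$. Choose a rational $\bar p$ such that $\bar P=\bar pn$ satisfies

$$np_*-\epsilon^2e(c+c_1-2\eta)\le\bar P\le np_*-\epsilon^2e(c+c_1-3\eta).\tag{23}$$

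Since $e/n=3/2$, this choice does not depend on the graph. For small $\epsilon$, we have $\bar p>0$.

*Step 4: graphs with a large cut.* Assign $\mathbf s^j=\mathbf s_0$ on one side of the balanced cut and $\mathbf s^j=\mathbf s_1$ on the other. By Lemma 1 applied to $\tilde{\mathbf R}$, some $\mathbf q$ achieves $\mathbf t^j=\mathbf s^j$ for all $j$. Its utility is exactly $n(V+p_*)$.

By (20), (21) and smoothness, $\mathbf q^j=\mathbf q(\mathbf s^j)+O(\epsilon^2)$. Hence $\boldsymbol\Delta_j=\hat{\boldsymbol\Delta}_j+O(\epsilon^3)$, and

$$\mathbf 1^\top\mathbf q^j=P(\mathbf s^j,\mathbf R)+\mathrm{tr}\big(\mathbf S(\mathbf s^j)\hat{\boldsymbol\Delta}_j\big)+O(\epsilon^3).$$

Summing over $j$ and using (22) and (14), we obtain

$$\mathbf 1^\top\mathbf q\le np_*-\epsilon^2e(c+c_1-\eta)+O(\epsilon^3n).$$

By (23), this is at most $\bar P$ for small $\epsilon$. Thus $\mathrm{OPT}\ge n(V+p_*)$.

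*Step 5: graphs with no large cut.* Let $\zeta>0$, and take $\kappa$ from Lemma 2. Assume that $\epsilon$ is so small that (20) gives $\|\boldsymbol\Delta_j\|\le\kappa$. Take any feasible $\mathbf q$, and put $\mathcal L_j=\mathcal L(\mathbf t^j,\mathbf R+\boldsymbol\Delta_j)$. By (21), the utility equals $\sum_j\mathcal L_j+\mathbf 1^\top\mathbf q$.

Call vertex $j$ good if $\mathcal L_j>V-\kappa$, and let $\mathbf s^j$ be a state given by Lemma 2. Call the other vertices bad, and assign them the state $\mathbf s_0$.

Suppose that $j$ is good and has $b_j$ bad neighbors. The matrix $(\mathbf R+\mathbf Q)^{-1}$ is bounded and Lipschitz on $\mathbf q\ge\mathbf 0$, so (11) and (20) give

$$\mathcal L_j\le V-\mathrm{tr}\big(\mathbf S(\mathbf s^j)\hat{\boldsymbol\Delta}_j\big)+O(\zeta\epsilon^2+\epsilon^3+b_j\epsilon^2).$$

If $j$ is bad, then

$$\mathcal L_j\le V-\kappa\le V-\mathrm{tr}\big(\mathbf S(\mathbf s^j)\hat{\boldsymbol\Delta}_j\big)-\kappa+O(\epsilon^2).$$

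Let $n'$ be the number of bad vertices, so that $\sum_jb_j\le3n'$. The labels $x(\mathbf s^j)$ define a cut, which has at most $c_0e$ edges. Summing over $j$ and using (22) and (14), we obtain

$$\sum_j\mathcal L_j\le nV+\epsilon^2e(c+c_0)+O\big((\zeta+\epsilon)\epsilon^2n\big)-n'\big(\kappa-O(\epsilon^2)\big).$$

Choose first $\zeta$ and then $\epsilon$ small enough that the right side is at most $nV+\epsilon^2e(c+c_0+\eta)$ and the requirements of the earlier steps hold. Adding the upper bound in (23) gives

$$\mathrm{OPT}\le n(V+p_*)-\epsilon^2e(c_1-c_0-4\eta)=n(V+p_*)-\epsilon^2e\eta.$$

The claim follows from Theorem 5, with $v=(V+p_*)/m$ and $\delta=3\epsilon^2\eta/(2m)$. ■

### J. Proof of Theorem 4 and Corollaries 1 and 2

*Proof:* The first part of Theorem 4 is Theorem 1. If $\mathcal F$ is not of MSE type, then it lacks the uniqueness property by Theorem 2, and Theorem 3 gives the second part.

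For Corollary 1, note that a strictly increasing function of the form (6) has $\theta=1$, that two distinct weights give two different slopes, and that every function of the form (6) is continuous.

We turn to Corollary 2. For finite $\alpha\le-1$, we must maximize

$$\sum_l(1+\mathsf{SIR}_l)^{|\alpha|}\le\sum_l(1+p_l\|\mathbf h_l\|^2)^{|\alpha|}.$$

The right side is convex and nondecreasing in $\mathbf p$, so it is largest when all the power goes to a strongest user. The bound is then attained. The case $\alpha=-\infty$ is immediate. The case $\alpha=1$ is Theorem 1, and the case $\alpha=\infty$ is solved by bisection over second-order cone programs [3].

For the remaining orders, take $f(\gamma)=(1+\gamma)^{|\alpha|}$ if $-1<\alpha<0$, $f(\gamma)=\log(1+\gamma)$ if $\alpha=0$, and $f(\gamma)=-(1+\gamma)^{-\alpha}$ if $\alpha>0$. Each is a utility, and none is of MSE type when $\alpha\ne1$. In the first case $v-\delta\ge1$, and in the last case $v<0$. The gap in Theorem 4 separates the optimal values of $M_\alpha$ by the factors

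$$\Big(\frac v{v-\delta}\Big)^{1/|\alpha|},\qquad \exp(\delta),\qquad\Big(1+\frac\delta{|v|}\Big)^{1/\alpha},$$

respectively. Any $c_\alpha$ strictly between one and the corresponding factor proves the claim. ■
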